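# Dimension-Free Query Complexity of Convex Optimization from Local Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessians of learning objectives often have a few large eigenvalues and many small ones. For quadratics, it is classical how much this helps an optimizer. For general convex losses the sharp directions can turn from point to point, and existing guarantees restrict this motion. We assume only that the $j$-th largest Hessian eigenvalue is at most $\lambda_j$ everywhere. Let $R$ bound the norm of a minimizer, let $\epsilon$ be the target accuracy, and put $\kappa_j=\lambda_jR^2/\epsilon$. For every such sequence, we show that the deterministic gradient complexity is $\min_r r(1+\sqrt{\kappa_r})$, up to logarithmic factors that do not involve the dimension. Thus $r$ outlying eigenvalues can multiply the cost by $r$, whereas for quadratics they add at most $r$. With function values alone, the randomized complexity lies between $D$ and $D^2$ up to logarithmic factors, where $D=\sum_j\log(1+\kappa_j)$. Both upper bounds come from a global inequality between the local entropy and the Hessian.

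## 1 Introduction

Black-box convex optimization rests on two families of methods. Accelerated gradient descent (Nesterov, 1983) needs $O(\sqrt{\lambda_1R^2/\epsilon})$ gradients, where $\lambda_1$ bounds the largest Hessian eigenvalue. Cutting-plane methods (Levin, 1965; Newman, 1965) need $O(p\log(1/\epsilon))$ gradients in dimension $p$. Each is optimal in its own regime (Nemirovski and Yudin, 1983).

Learning problems often lie between these regimes. Both $p$ and $\lambda_1$ are large, but most directions are nearly flat (Ghorbani et al., 2019). On a quadratic, conjugate gradients can dispose of $r$ large eigenvalues in $r$ steps and then converge at the rate set by the rest (Axelsson and Lindskog, 1986). This argument needs the eigenvectors to stay fixed.

For a general loss, a direction that is flat at one point may be sharp at the next. To our knowledge, it has remained open what a **pointwise bound on the Hessian spectrum** is worth by itself. There are two versions of the question. With **gradient queries**, can such a bound improve on acceleration, and by how much? With **value queries**, can it remove the dimension while allowing fast convergence? We settle the first for deterministic algorithms up to logarithmic factors, and answer the second affirmatively.

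### 1.1 Main Contributions

Our starting point is the idea of Yang et al. (2023) that the **local entropy** of a convex loss and the log-determinant of its **Hessian** measure the same flatness. They used it to study generalization. We use it to count queries.

- We prove that a pointwise bound on the Hessian log-determinant gives a lower bound on the local entropy (Theorem 1). The eigenvectors may rotate arbitrarily fast.

We then apply this inequality to both oracles.

- We give a deterministic algorithm using $\tilde O(\min_r r(1+\sqrt{\kappa_r}))$ gradients (Theorem 2), and a matching lower bound for every sequence $\lambda$ (Theorem 3). For $\lambda_j=j^{-a}$, acceleration is optimal up to logarithms when $a\le2$. When $a>2$, the optimal rate improves to $\epsilon^{-1/a}$.
- We give a randomized algorithm using $\tilde O(D^2)$ function values, and show that $\tilde\Omega(D)$ are necessary (Theorem 4). For exponentially decaying spectra, $\mathrm{polylog}(1/\epsilon)$ values suffice in every dimension.

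## 2 Related Work

**Spectrum-Dependent Optimization.** The closest work is Liu et al. (2023), who bound the sum of the $\alpha$-th powers of the Hessian eigenvalues. For quadratics they obtain the exponent $\alpha/(1+2\alpha)$ in place of $1/2$. For other convex losses they assume a Lipschitz Hessian and call their quadratic solver inside a second-order method. Doikov and Rodomanov (2023) compare all Hessians with one fixed matrix. Doikov et al. (2024) precondition with leading eigenvectors under higher-order smoothness. We use neither type of assumption, and show that the quadratic exponent is then unattainable.

**Derivative-Free Methods and Random Subspaces.** Malladi et al. (2023) and Yue et al. (2023) replace the dimension by effective ranks or traces, with bounds polynomial in the condition number or in $1/\epsilon$. Trace conditions are also studied by Peng et al. (2026) for nonconvex losses, and in arXiv:2612.06907. Our parameter $D$ depends only logarithmically on each large eigenvalue. That a random subspace meets a large convex set goes back to Gordon (1988), and was applied to sublevel sets by Larsen et al. (2022) and Cartis et al. (2023). Our addition is to derive the required size from pointwise eigenvalue bounds.

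**Local Entropy and Cutting Planes.** Chaudhari et al. (2019) made local entropy the objective of Entropy-SGD. We use it to analyze a Gaussian-weighted center-of-gravity method. Bubeck and Lee (2016) earlier combined cutting-plane centers with gradient methods inside the span of past gradients. Our outer loop is the accelerated proximal point method (Güler, 1992; Monteiro and Svaiter, 2013). Our lower bound starts from Nemirovski's shifted maximum, which Guzmán and Nemirovski (2015) smooth at a single scale. We let the scale of each piece depend on the current level of the function. The extension to randomized algorithms follows Woodworth and Srebro (2016).

## 3 Local Entropy and the Hessian Spectrum

For a loss $L:\mathbb R^p\to\mathbb R$ and $\gamma>0$, the **local entropy** and the Moreau envelope are

$$
G(\theta;\gamma)=\log\int e^{-L(\theta')-\frac\gamma2\|\theta'-\theta\|^2}\,d\theta',
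\qquad
M(\theta;\gamma)=\min_{\theta'}\Big\{L(\theta')+\frac\gamma2\|\theta'-\theta\|^2\Big\}.
$$

Yang et al. (2023) argue by Taylor expansion that large local entropy forces a small Hessian at $\theta$, provided the Hessian is Lipschitz. We need the opposite implication, without that proviso.

**Theorem 1 (Local entropy from pointwise curvature).** *Let $L$ be convex and $C^2$, with $\log\det(I+\gamma^{-1}\nabla^2L)\le k$ everywhere. Then*

$$
M(\theta;\gamma)\ \le\ \frac p2\log\frac{2\pi}\gamma-G(\theta;\gamma)\ \le\ M(\theta;\gamma)+k .
$$

*Consequently, for every $\sigma>0$ and $X\sim\mathcal N(\theta,\sigma^2I)$,*

$$
\mathbb E\exp\Big(-\frac{L(X)}{\gamma\sigma^2}\Big)\ \ge\ \exp\Big(-k-\frac{M(\theta;\gamma)}{\gamma\sigma^2}\Big).
\tag{1}
$$

Inequality (1) gives the near-optimal points a Gaussian mass that is exponentially small in $k$ and does not depend on $p$. Random guessing would need exponentially many trials to find them. Convexity reduces this to a polynomial number.

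The proof changes variables by the gradient map. This device is familiar from convex geometry (Caglar et al., 2016) and from objective perturbation (Chaudhuri et al., 2011).

## 4 Exploiting Flatness in Black-Box Optimization

### 4.1 Preliminary

Fix an **envelope** $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $R>0$. The class $\mathcal F(\lambda,R)$ consists of the convex $C^2$ functions $L:\mathbb R^p\to\mathbb R$, for all $p$, such that:

1. at every point, the $j$-th largest eigenvalue of $\nabla^2L$ is at most $\lambda_j$ for each $j\le p$;
2. $L$ attains its minimum $L^*$ at some $\theta^*$ with $\|\theta^*\|\le R$.

A gradient query returns $L(\theta)$ and $\nabla L(\theta)$. A value query returns $L(\theta)$. Answers are exact, any point may be queried, and only queries are counted.

An algorithm knows $p,\lambda,R$ and $\epsilon$. It **solves** the class with $Q$ queries if, on every member, it makes at most $Q$ queries and outputs $\theta$ with $L(\theta)\le L^*+\epsilon$. A randomized algorithm must succeed with probability at least $2/3$. Define

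$$
\kappa_j=\frac{\lambda_jR^2}\epsilon,\qquad
N=\min_{r\in\{1,2,\dots\}}r\big(1+\sqrt{\kappa_r}\big),\qquad
D=\sum_{j\ge1}\log(1+\kappa_j).
$$

We assume $\kappa_1\ge2$, since otherwise the origin is already $\epsilon$-optimal.

### 4.2 Cutting Planes via Local Entropy

Let $r$ attain the minimum in $N$, and set

$$
\gamma=64\lambda_r+\frac\epsilon{R^2},\qquad
m=\lceil32r\log(1+\kappa_1)\rceil+500,\qquad
J=\lceil2+3\log_2(1+\kappa_1)\rceil .
$$

For a center $y$, write $V(x)=L(x)+\frac\gamma2\|x-y\|^2$. The algorithm has three layers.

**Halve$(x_0,\Delta)$.** Put $\sigma^2=8\Delta/(\gamma m)$, $\nu=\mathcal N(x_0,\sigma^2I)$ and $K_0=\mathbb R^p$. For $t=1,\dots,m$, query the mean $x_t$ of $\nu$ conditioned on $K_{t-1}$, and set

$$
K_t=K_{t-1}\cap\{x:\langle\nabla V(x_t),x-x_t\rangle\le0\}.
$$

Return the $x_t$ with the smallest value of $V$.

**Prox$(y)$.** Start from $z=y$ and $\Delta=\|\nabla L(y)\|^2/(2\gamma)$. Repeat $J$ times: replace $z$ by Halve$(z,\Delta)$, then replace $\Delta$ by $\Delta/2$. Return $z$. If $\nabla V$ vanishes at any queried point, return that point at once.

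**Outer loop.** Let $z_0=v_0=0$, $a_t=t/(2\gamma)$ and $A_t=t(t+1)/(4\gamma)$. For $t=1,\dots,n$, where $n=\lceil\sqrt{2\gamma R^2/\epsilon}\rceil$, set

$$
y_t=\frac{A_{t-1}z_{t-1}+a_tv_{t-1}}{A_t},\qquad
z_t=\mathrm{Prox}(y_t),\qquad
v_t=v_{t-1}-a_t\nabla L(z_t).
$$

Output $z_n$.

Each query of Halve has the form $x_0+\sigma^2\nabla G(x_0;\sigma^{-2})$, where $G$ is the local entropy of the loss equal to $0$ on $K_{t-1}$ and $+\infty$ elsewhere. It is therefore an exact Entropy-SGD step on the cutting-plane model. The required integral has dimension at most $m$, and no eigenvector is ever estimated.

### 4.3 Complexity Guarantee for Gradient Queries

**Theorem 2 (Upper bound for gradient queries).** *The deterministic algorithm of Section 4.2 solves $\mathcal F(\lambda,R)$ with $O(N\log^2\kappa_1)$ gradient queries.*

The bound has three sources: (a) the outer loop takes $O(1+\sqrt{\kappa_r})$ steps, as if the sharp directions were absent; (b) each step calls Halve $O(\log\kappa_1)$ times; and (c) each call costs $O(r\log\kappa_1)$ queries, which pays for the entropy lost in the sharp directions. The envelope need not be summable, because we apply Theorem 1 only on a subspace of dimension at most $m+1$.

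**Theorem 3 (Lower bound for gradient queries).** *Suppose an algorithm solves $\mathcal F(\lambda,R)$ with $Q$ gradient queries. Suppose also that it is deterministic, or that it is randomized and its queries and output have norm bounded independently of $p$. Then*

$$
Q+1\ \ge\ \frac{N}{232\sqrt{7+\log_2N}} .
$$

Conjugate gradients solve the quadratics in the class with $O(\min_r\{r+\sqrt{\kappa_r}\})$ queries. Theorems 2 and 3 show that this sum becomes a product for general convex losses. They also give the optimal exponent under the spectral condition of Liu et al. (2023), when no further smoothness is assumed.

**Corollary 1 (Power sums of eigenvalues).** *Fix $\alpha>0$. Replace the envelope by the condition $\operatorname{tr}\big((\nabla^2L)^\alpha\big)\le\tau^\alpha$ everywhere, and let $\kappa=\tau R^2/\epsilon$. As $\kappa\to\infty$, the deterministic gradient complexity is $\kappa^{\min\{\alpha,1/2\}}$, up to powers of $\log\kappa$.*

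### 4.4 Complexity Guarantee for Value Queries

With values alone, we restrict $L$ to a random subspace of dimension $O(D)$ and run a cutting-plane method there. Theorem 1 ensures that the subspace is likely to contain a near-optimal point.

**Theorem 4 (Value queries).**

*(a) If $D<\infty$, a randomized algorithm solves $\mathcal F(\lambda,R)$ with $O(D^2\log(D\kappa_1))$ value queries.*

*(b) If $\kappa_2\ge903$, every randomized algorithm that solves $\mathcal F(\lambda,R)$ with $Q$ value queries satisfies*

$$
Q+1\ \ge\ \frac1{384}\Big(\frac D{\log(1+\kappa_1)}-6\Big).
$$

Part (b) places no restriction on the queries. In particular, for small $\epsilon$, a dimension-free number of values suffices exactly when $\sum_j\lambda_j<\infty$.

## 5 Examples

The table evaluates the bounds for common spectra, omitting powers of $\log\kappa$. In the last row, $\kappa_j=\kappa$ for $j\le r$, and $\kappa_j=\bar\kappa\in[1,\kappa]$ for $j>r$.

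| Envelope $\kappa_j$ | Gradients, quadratic (upper bound) | Gradients, convex (tight) | Values, convex |
|---|---|---|---|
| $\kappa j^{-a}$, $0\le a\le1$ | $\kappa^{1/(a+2)}$ | $\kappa^{1/2}$ | unbounded in $p$ |
| $\kappa j^{-a}$, $1<a\le2$ | $\kappa^{1/(a+2)}$ | $\kappa^{1/2}$ | $\kappa^{1/a}$ to $\kappa^{2/a}$ |
| $\kappa j^{-a}$, $a>2$ | $\kappa^{1/(a+2)}$ | $\kappa^{1/a}$ | $\kappa^{1/a}$ to $\kappa^{2/a}$ |
| $\kappa e^{-j}$ | polylogarithmic | polylogarithmic | polylogarithmic |
| $r$ outliers | $r+\sqrt{\bar\kappa}$ | $\min\{r\sqrt{\bar\kappa},\sqrt\kappa\}$ | unbounded in $p$ |

Any polynomial decay improves the exponent for quadratics. General convex losses need decay faster than $j^{-2}$. For decay faster than $j^{-4}$, value queries alone beat the rate $\kappa^{1/2}$ of acceleration.

## 6 Conclusion

A pointwise bound on the Hessian spectrum controls the local entropy, and through it the number of queries needed to minimize a convex loss. This determines the deterministic gradient complexity of every envelope up to logarithmic factors, and gives dimension-free guarantees for value queries. Two questions remain. We do not know whether random gradient queries whose norm grows with $p$ can beat $N$. We also leave open where the value complexity lies between $D$ and $D^2$.

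## References

- Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*
- Bubeck, S. and Lee, Y. T. (2016). Black-box optimization with a politician. *ICML*.
- Caglar, U., Fradelizi, M., Guédon, O., Lehec, J., Schütt, C. and Werner, E. (2016). Functional versions of $L_p$-affine surface area and entropy inequalities. *IMRN*.
- Cartis, C., Massart, E. and Otemissov, A. (2023). Global optimization using random embeddings. *Math. Program.*
- Chaudhari, P. et al. (2019). Entropy-SGD: Biasing gradient descent into wide valleys. *J. Stat. Mech.*
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.
- Doikov, N. and Rodomanov, A. (2023). Polynomial preconditioning for gradient methods. *ICML*.
- Doikov, N., Stich, S. and Jaggi, M. (2024). Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*.
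- Ghorbani, B., Krishnan, S. and Xiao, Y. (2019). An investigation into neural net optimization via Hessian eigenvalue density. *ICML*.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Güler, O. (1992). New proximal point algorithms for convex minimization. *SIAM J. Optim.*
- Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- Larsen, B., Fort, S., Becker, N. and Ganguli, S. (2022). How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*.
- Levin, A. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*
- Liu, Y., Zhao, H., Xu, Y., Yue, P. and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint.
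- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Malladi, S. et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Monteiro, R. and Svaiter, B. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*
- Newman, D. (1965). Location of the maximum on unimodal surfaces. *J. ACM*.
- Peng, Y., Tang, Z. and Jia, W. (2026). Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
- *Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions* (2026). arXiv:2612.06907.
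- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Yang, J., Chen, T., Zhu, M., He, F., Tao, D., Liang, Y. and Wang, Z. (2023). Learning to generalize provably in learning to optimize. *AISTATS*.
- Yue, P., Yang, L., Fang, C. and Lin, Z. (2023). Zeroth-order optimization with weak dimension dependency. *COLT*.

# Supplementary Materials

## A Proof of Theorem 1

Let $V(x)=L(x)+\frac\gamma2\|x-\theta\|^2$, with minimizer $\hat x$ and minimum $M$. Strong convexity gives

$$
\frac\gamma2\|x-\hat x\|^2\le V(x)-M\le\frac{\|\nabla V(x)\|^2}{2\gamma}.
$$

The left inequality yields $\int e^{-(V-M)}\le(2\pi/\gamma)^{p/2}$. In the other direction,

$$
(2\pi\gamma)^{p/2}
\overset{(i)}=\int e^{-\|\nabla V(x)\|^2/(2\gamma)}\det\nabla^2V(x)\,dx
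\overset{(ii)}\le\gamma^pe^k\int e^{-(V-M)}.
$$

Here $(i)$ substitutes $w=\nabla V(x)$ in a Gaussian integral. This map is a $C^1$ diffeomorphism of $\mathbb R^p$ because $V$ is $C^2$ and strongly convex. Step $(ii)$ uses the right inequality above and the determinant bound. Taking logarithms proves the first claim.

For (1), apply that claim to the loss $L/(\gamma\sigma^2)$ with parameter $\sigma^{-2}$. The bound $k$ is unchanged and the Moreau envelope becomes $M/(\gamma\sigma^2)$. The middle expression becomes $-\log\mathbb E\,e^{-L(X)/(\gamma\sigma^2)}$. ∎

## B Proof of Theorem 2

### B.1 Proof of Supporting Lemmas

**Lemma 1 (Grünbaum's inequality, restated from Lovász and Vempala, 2007).** *Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.*

**Lemma 2.** *If $V(x_0)-\min V\le\Delta$, then Halve$(x_0,\Delta)$ returns a point $x$ with $V(x)-\min V\le\Delta/2$.*

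*Proof.* Let $x^*$ minimize $V$, and suppose that $V(x_t)-V(x^*)>\Delta/2$ for all $t\le m$. Then no queried gradient of $V$ vanishes. By Lemma 1, each $K_t$ has positive mass and $\nu(K_m)\le(1-1/e)^m\le(2/3)^m$.

Let $W$ be the span of $x^*-x_0$ and $\nabla V(x_1),\dots,\nabla V(x_m)$. Let $\xi$ be a centered Gaussian vector in $W$ with covariance $\sigma^2I_W$, and put $X=x^*+\xi$. We bound $\mathbb P(X\in K_m)$ from both sides.

*Upper bound.* Membership of $x$ in $K_m$ depends only on the projection of $x-x_0$ onto $W$. Hence $\mathbb P(x_0+\xi\in K_m)=\nu(K_m)$, and

$$
\mathbb P(X\in K_m)
\overset{(i)}\le\nu(K_m)^{1/2}e^{\|x^*-x_0\|^2/(2\sigma^2)}
\overset{(ii)}\le(2/3)^{m/2}e^{m/8}\le e^{-m/16}.
\tag{2}
$$

Step $(i)$ is Cauchy–Schwarz for the likelihood ratio of the two Gaussians on $x_0+W$. Step $(ii)$ uses $\|x^*-x_0\|^2\le2\Delta/\gamma$ and $\gamma\sigma^2=8\Delta/m$.

*Lower bound.* Define

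$$
h(x)=V(x)-V(x^*)-\frac\gamma2\|x-x^*\|^2 .
$$

Since $h-L$ is affine, $h$ is convex and has the same Hessian as $L$. Also $h(x^*)=0$ and $\nabla h(x^*)=0$, so $h\ge0$.

By Cauchy interlacing, the restriction of $h$ to $x^*+W$ obeys the envelope. Its dimension is at most $m+1$. Since $\lambda_1/\gamma\le\kappa_1$ and $\lambda_r/\gamma\le1/64$, it satisfies the hypothesis of Theorem 1 with

$$
k=r\log(1+\kappa_1)+\frac{m+1}{64}\le\frac{3m+1}{64}.
$$

Its Moreau envelope at $x^*$ is zero, so (1) gives $\mathbb E\,e^{-h(X)/(\gamma\sigma^2)}\ge e^{-k}$.

Write $d_t=x_t-x^*$, and let $E_t$ be the event that $X$ violates the $t$-th cut. We have $\nabla V(x_t)=\nabla h(x_t)+\gamma d_t$. On $E_t$, convexity of $h$ therefore gives

$$
0<\langle\nabla V(x_t),X-x_t\rangle\le h(X)-h(x_t)+\gamma\langle d_t,\xi\rangle-\gamma\|d_t\|^2 .
$$

It follows that

$$
\begin{aligned}
\mathbb E\big[e^{-h(X)/(\gamma\sigma^2)}\mathbf 1_{E_t}\big]
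&\le\exp\Big(-\frac{h(x_t)+\gamma\|d_t\|^2}{\gamma\sigma^2}\Big)\,\mathbb E\,e^{\langle d_t,\xi\rangle/\sigma^2}\\
&\overset{(i)}\le\exp\Big(-\frac{V(x_t)-V(x^*)}{\gamma\sigma^2}\Big)
\overset{(ii)}\le e^{-m/16}.
\end{aligned}
$$

Here $(i)$ uses $\mathbb E\,e^{\langle d_t,\xi\rangle/\sigma^2}\le e^{\|d_t\|^2/(2\sigma^2)}$, and $(ii)$ uses the supposed gap. Because $h\ge0$, summing over $t$ gives

$$
\mathbb P(X\in K_m)\ge e^{-k}-me^{-m/16}.
\tag{3}
$$

Together, (2) and (3) imply $m/16\le k+\log(m+1)$. Thus $m\le1+64\log(m+1)$, which is false for $m\ge500$. ∎

**Lemma 3.** *The point $z=\mathrm{Prox}(y)$ satisfies $\langle\nabla L(z),y-z\rangle\ge\|\nabla L(z)\|^2/(2\gamma)$.*

*Proof.* Expanding the square shows that the claim is equivalent to

$$
\|\nabla V(z)\|=\|\nabla L(z)+\gamma(z-y)\|\le\gamma\|z-y\|.
$$

This is immediate if Prox stops early. Otherwise, put $g=\nabla V(y)=\nabla L(y)$ and $\Lambda=\lambda_1+\gamma$. The function $V$ is $\Lambda$-smooth, and $2^J\ge4(\Lambda/\gamma)^3$.

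Strong convexity shows that the initial $\Delta$ bounds $V(y)-\min V$. Applying Lemma 2 repeatedly,

$$
\|\nabla V(z)\|^2\le2\Lambda\big(V(z)-\min V\big)\le2^{-J}\frac\Lambda\gamma\|g\|^2\le\Big(\frac{\gamma\|g\|}{2\Lambda}\Big)^2 .
$$

Smoothness now gives $\Lambda\|z-y\|\ge\|g\|-\|\nabla V(z)\|\ge\|g\|/2$. Hence $\gamma\|z-y\|\ge\gamma\|g\|/(2\Lambda)\ge\|\nabla V(z)\|$. ∎

### B.2 Proof of Theorem 2

Let $g_t=\nabla L(z_t)$ and $\mathcal E_t=A_t(L(z_t)-L^*)+\frac12\|v_t-\theta^*\|^2$. Since $A_t=A_{t-1}+a_t$,

$$
\begin{aligned}
\mathcal E_t-\mathcal E_{t-1}
&=A_{t-1}\big(L(z_t)-L(z_{t-1})\big)+a_t\big(L(z_t)-L^*\big)-a_t\langle g_t,v_{t-1}-\theta^*\rangle+\tfrac12a_t^2\|g_t\|^2\\
&\overset{(i)}\le A_t\langle g_t,z_t-y_t\rangle+\tfrac12a_t^2\|g_t\|^2
\overset{(ii)}\le0 .
\end{aligned}
$$

Step $(i)$ uses convexity at $z_t$ and the definition of $y_t$. Step $(ii)$ uses Lemma 3 and $a_t^2\le A_t/\gamma$. Therefore

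$$
L(z_n)-L^*\le\frac{R^2}{2A_n}\le\frac{2\gamma R^2}{n^2}\le\epsilon .
$$

Each $z_t$ is a point that was already queried. The total number of queries is at most $n(Jm+1)$, with $n=\lceil\sqrt{128\kappa_r+2}\rceil$. This is $O(N\log^2\kappa_1)$. ∎

## C Proof of Theorem 3

The hard function is a smoothed multiple of $\max_i(x_i-i)$. When the maximum is near $-s$, piece $i$ is smoothed over a width proportional to $1+|s-i|$. Pieces with index near $s$ stay sharp, which keeps the later ones hidden. Distant pieces contribute little curvature.

### C.1 Proof of Supporting Lemmas

Fix an integer $T\ge8$ and let $\ell=\lceil\log_2T\rceil+3$. With $z_+=\max\{z,0\}$, define

$$
\psi(z)=(1+z_+^\ell)^{1/\ell}-1,\qquad
\rho(t)=\tfrac12\sqrt{1+t^2},\qquad
\Psi(x,t)=\rho(t)\,\psi\Big(1+\frac{x+t}{\rho(t)}\Big).
$$

**Lemma 4.** *The function $\Psi$ is nonnegative, convex and $C^2$ on $\mathbb R^2$. With $z=1+(x+t)/\rho(t)$:*

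*(a) $\Psi(x,t)=0$ if $x+t+\rho(t)\le0$, and in particular if $x\le1$ and $t\le-3$;*

*(b) $\partial_t\Psi\ge\psi'(z)/2\ge0$, and $\partial_t\Psi\ge1/4$ if $x+t\ge0$;*

*(c) $\partial_t^2\Psi>0$ wherever $\partial_t\Psi>0$;*

*(d) $\partial_x^2\Psi=\psi''(z)/\rho(t)$, and $\psi''(z)\le\ell\big(2\psi'(z)+\frac1{2T}\big)$.*

*Proof.* The function $\psi$ is $C^2$ and vanishes for $z\le0$. For $z>0$, put $w=1/(1+z^\ell)\in(0,1)$. Then

$$
\psi'(z)=z^{\ell-1}w^{1-1/\ell}=(1-w)^{1-1/\ell},\qquad
\psi''(z)=(\ell-1)z^{\ell-2}w^{2-1/\ell}.
$$

So $\psi$ is nonnegative and convex, and the perspective $P(v,\rho)=\rho\,\psi(1+v/\rho)$ is jointly convex for $\rho>0$. We have $\partial_vP=\psi'(z)$. For $z>0$,

$$
\partial_\rho P=\psi(z)-(z-1)\psi'(z)=(1-w)^{1-1/\ell}+w^{1-1/\ell}-1\in\big(0,\psi'(z)\big).
$$

For $z\le0$, both partial derivatives vanish. Thus $P$ is nondecreasing in $\rho$. Since $\rho(t)$ is convex, $\Psi(x,t)=P(x+t,\rho(t))$ is convex.

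For (a), the first condition says $z\le0$. If $x\le1$ and $t\le-3$, then $x+t+\rho(t)\le1+t+(1-t)/2\le0$.

For (b), use $\partial_t\Psi=\psi'(z)+\rho'(t)\,\partial_\rho P$ and $|\rho'|\le1/2$. If $x+t\ge0$, then $z\ge1$, so $w\le1/2$ and $\psi'(z)\ge1/2$.

For (c), $\partial_t\Psi>0$ forces $z>0$. Convexity of $P$ then gives $\partial_t^2\Psi\ge\rho''(t)\,\partial_\rho P>0$.

For (d), the identity follows by differentiation. If $z\ge1/2$, then $\psi''\le(\ell-1)\psi'/z\le2\ell\psi'$. If $z\le1/2$, then $\psi''\le\ell\,2^{2-\ell}\le\ell/(2T)$. ∎

For $x\in\mathbb R^T$, with the convention $x_{T+1}=0$, set

$$
\Phi(x,s)=-\frac s8+\sum_{i=1}^{T+1}\Psi(x_i,s-i),\qquad F(x)=\min_s\Phi(x,s).
$$

For $0\le j\le T-4$, let $O_j$ be the open set of $x$ with $|x_i|<1$ for all $i>j$.

**Lemma 5.** *The function $F$ is convex and $C^2$, and:*

*(a) the $j$-th largest eigenvalue of $\nabla^2F$ is at most $12\ell/j^2$ everywhere;*

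*(b) $F$ has a minimizer of norm $2T^{3/2}$;*

*(c) for $x\in O_j$, we have $F(x)=F(x_1,\dots,x_{j+4},0,\dots,0)$ and $F(x)-\min F>(T-j-4)/8$.*

*Proof.* By Lemma 4(a,b), $\partial_s\Phi$ equals $-1/8$ for very negative $s$ and is positive for large $s$. At any zero of $\partial_s\Phi$, Lemma 4(c) gives $\partial_s^2\Phi>0$. So the minimizer $s(x)$ is unique, and it is $C^1$ by the implicit function theorem.

Partial minimization preserves convexity, and $\nabla F(x)=\nabla_x\Phi(x,s(x))$ is $C^1$. Write $z_i$ for the argument of $\psi$ in the $i$-th term at $s=s(x)$. Then

$$
\nabla^2F=\Phi_{xx}-\frac{\Phi_{xs}\Phi_{xs}^\top}{\Phi_{ss}}
\preceq\operatorname{diag}(\delta_1,\dots,\delta_T),\qquad
\delta_i=\frac{\psi''(z_i)}{\rho(s-i)}.
$$

(a) The equation $\partial_s\Phi=0$ and Lemma 4(b) give $\sum_i\psi'(z_i)\le1/4$. By Lemma 4(d),

$$
\sum_{i=1}^T\delta_i\,\rho(s-i)=\sum_{i=1}^T\psi''(z_i)\le\ell .
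$$

Take the indices of the $j$ largest $\delta_i$ and order them by distance from $s$. Since they are distinct integers, the $a$-th is at distance at least $(a-1)/2$. Using $\rho(t)\ge(1+|t|)/(2\sqrt2)$, their values $\rho(s-i)$ sum to at least

$$
\sum_{a=1}^j\frac{a+1}{4\sqrt2}\ge\frac{j^2}{12}.
$$

The $j$-th largest $\delta_i$ is therefore at most $12\ell/j^2$, and so is the $j$-th largest eigenvalue.

(b) Let $F_0=\min_s\{-s/8+\Psi(0,s-T-1)\}$, so that $F\ge F_0$. By Lemma 4(a,b), this minimum is attained at some $s_0\le T+1$. The map $t\mapsto t+\rho(t)$ is increasing, and $T+\rho(T)\le2T$. Hence at $x=(-2T,\dots,-2T)$ and $s=s_0$, all terms with $i\le T$ vanish. This $x$ attains $F_0$. Taking $s=T-2$ also shows that $F_0\le-(T-2)/8$.

(c) On $O_j$ we have $x_{j+1}>-1$. Lemma 4(b) gives $\partial_s\Phi>0$ for $s\ge j+2$, so $s(x)<j+2$. For $s\le j+2$, all terms with $i\ge j+5$ vanish by Lemma 4(a). The same holds at the truncated point, which also lies in $O_j$. This proves the identity. Finally, $F(x)\ge-s(x)/8>-(j+2)/8$, and the bound on $F_0$ gives the stated gap. ∎

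### C.2 Proof of Theorem 3

Put $T=8(Q+1)$, and suppose that $N\ge29T\sqrt\ell$. We show that the algorithm fails on some member of the class.

Let $U$ have orthonormal columns $u_1,\dots,u_T\in\mathbb R^p$. With $b=2T^{3/2}/R$, define

$$
L(\theta)=\frac{16\epsilon}TF(bU^\top\theta).
$$

By Lemma 5, $L$ has a minimizer of norm $R$. Its $j$-th Hessian eigenvalue is zero for $j>T$, and at most $768\,\ell\,T^2\epsilon/(j^2R^2)$ for $j\le T$. For $j\le T$, the definition of $N$ gives

$$
j\sqrt{\kappa_j}\ge N-T\ge28T\sqrt\ell .
$$

Since $28^2>768$, we have $L\in\mathcal F(\lambda,R)$.

Consider a modified run in which the $t$-th query is answered using

$$
L_t(\theta)=\frac{16\epsilon}TF\big(b\langle u_1,\theta\rangle,\dots,b\langle u_{4t},\theta\rangle,0,\dots,0\big).
$$

Call its queries $\theta_1,\dots,\theta_Q$ and its output $\theta_{Q+1}$. Each $\theta_t$ depends only on $u_1,\dots,u_{4(t-1)}$ and the algorithm's random seed. Suppose that

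$$
bU^\top\theta_t\in O_{4(t-1)}\qquad\text{for all }t\le Q+1.
\tag{4}
$$

By Lemma 5(c), $L_t=L$ near $\theta_t$, so the modified run is the true run on $L$. Its output satisfies

$$
L(\theta_{Q+1})-L^*>\frac{16\epsilon}T\cdot\frac{T-4Q-4}8=\epsilon .
$$

It remains to arrange (4).

*Deterministic algorithms.* Take $p=T+Q+1$. After $\theta_t$ is produced, choose the next four columns orthogonal to $\theta_1,\dots,\theta_t$ and to all earlier columns. Choose the columns left at the end orthogonal to every $\theta_t$ as well. Then $\langle u_i,\theta_t\rangle=0$ for all $i>4(t-1)$, and (4) holds.

*Randomized algorithms.* Let $B$ bound the norms of the queries and output. We may enforce this bound on every run by projection. Choose $U$ uniformly at random. Given the seed and the first $4(t-1)$ columns, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. Hence

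$$
\mathbb E\langle u_i,\theta_t\rangle^2\le\frac{B^2}{p-T}.
$$

By Markov's inequality and a union bound, (4) fails with probability at most $T^2b^2B^2/(p-T)$. This is below $1/3$ for large $p$. So for some fixed $U$, the algorithm fails with probability above $2/3$.

A successful algorithm must therefore satisfy $232(Q+1)\sqrt\ell>N$. If $Q+1\le N$, then $\ell\le7+\log_2N$ and the theorem follows. If $Q+1>N$, it is immediate. ∎

### C.3 Proof of Corollary 1

The power-sum condition implies the envelope $\lambda_j=\tau j^{-1/\alpha}$. Taking $r=1$ or $r=\lceil\kappa^\alpha\rceil$ gives $N=O(\kappa^{\min\{\alpha,1/2\}})$, and Theorem 2 applies.

Conversely, let $Z=\sum_{j\ge1}1/(j\log^2(j+1))$. Every loss with envelope $\lambda_j=\tau\,(Zj\log^2(j+1))^{-1/\alpha}$ satisfies the power-sum condition. For this envelope and $r\le\kappa^{\min\{\alpha,1/2\}}$,

$$
r\sqrt{\kappa_r}=\frac{\sqrt\kappa\;r^{1-1/(2\alpha)}}{(Z\log^2(r+1))^{1/(2\alpha)}}
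\ge\frac{\kappa^{\min\{\alpha,1/2\}}}{(Z\log^2(\kappa+1))^{1/(2\alpha)}}.
$$

For larger $r$, the factor $r$ alone exceeds $\kappa^{\min\{\alpha,1/2\}}$. Theorem 3 completes the proof. ∎

## D Proof of Theorem 4

### D.1 Proof of Supporting Lemmas

Below, $A\in\mathbb R^{p\times d}$, $g\in\mathbb R^p$ and $g'\in\mathbb R^d$ have independent standard normal entries.

**Lemma 6 (Convex Gaussian min-max theorem, restated from Thrampoulidis et al., 2015).** *Let $z$ and $u$ range over compact convex subsets of $\mathbb R^d$ and $\mathbb R^p$. Let $\varphi(z,u)$ be continuous, convex in $z$ and concave in $u$. For every real $c$,*

$$
\mathbb P\Big(\min_z\max_u\{u^\top Az+\varphi\}>c\Big)
\le2\,\mathbb P\Big(\min_z\max_u\{\|z\|\langle g,u\rangle+\|u\|\langle g',z\rangle+\varphi\}\ge c\Big).
$$

**Lemma 7.** *Let $K\subset\mathbb R^p$ be compact and convex, with $\mathbb P(\sigma g\in K)\ge e^{-k}$. If $d\ge4k+33$, then with probability at least $1-2e^{-4}$ there is a $z$ with $\|z\|\le\sigma$ and $Az\in K$.*

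*Proof.* By scaling, take $\sigma=1$. Let $h_K$ be the support function of $K$, and put

$$
f(w)=\operatorname{dist}(w,K)=\max_{\|u\|\le1}\{\langle u,w\rangle-h_K(u)\}.
$$

Apply Lemma 6 on the two unit balls with $\varphi=-h_K(u)$. At $z=-g'/\|g'\|$, the expression on the right is at most $\|u\|(f(g)-\|g'\|)$. Letting $c\downarrow0$, the failure probability is at most $2\,\mathbb P(f(g)>\|g'\|)$.

Since $f$ is $1$-Lipschitz, Gaussian concentration gives

$$
e^{-k}\le\mathbb P(f(g)=0)\le e^{-(\mathbb Ef(g))^2/2}.
$$

Thus $\mathbb Ef(g)\le\sqrt{2k}$. Also $\mathbb E\|g'\|\ge\sqrt{d-1}\ge\sqrt{2k}+4$. The function $f(g)-\|g'\|$ is $\sqrt2$-Lipschitz with mean at most $-4$, so it is positive with probability at most $e^{-4}$. ∎

### D.2 Proof of Theorem 4

**Part (a).** Set $\gamma=\epsilon/R^2$ and $\sigma^2=R^2/(8D)$. Apply (1) to $L-L^*$ at the origin, with $k=D$. The Moreau envelope there is at most $\gamma R^2/2$, so

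$$
\mathbb E\exp\big(-8D\,(L(\sigma g)-L^*)/\epsilon\big)\ge e^{-5D}.
$$

The integrand is at most $1$ everywhere, and at most $e^{-6D}$ outside the set $\{L\le L^*+3\epsilon/4\}$. Since $D\ge\log3$, this set has mass at least $e^{-5D}-e^{-6D}\ge2e^{-6D}$. Its intersection with a large closed ball has mass at least $e^{-6D}$.

The algorithm draws $A$ with $d=\lceil24D\rceil+33$ columns, and considers $\tilde L(z)=L(Az)$ on $\mathcal B=\{\|z\|\le\sigma\}$. By Lemma 7, with probability at least $1-2e^{-4}$, some $z^*\in\mathcal B$ has $\tilde L(z^*)\le L^*+3\epsilon/4$.

Next we bound $\tilde L$ on $\mathcal B$. This ball lies in the convex hull of the $2d$ points $\pm\sigma\sqrt d\,e_i$. At each such point $z$,

$$
\mathbb E\tilde L(z)-L^*
\overset{(i)}\le\frac{\lambda_1R^2}2+\frac{\sigma^2d}2\sum_j\lambda_j
\overset{(ii)}\le\frac d2(1+\kappa_1)\epsilon .
$$

Step $(i)$ integrates the heat equation $\frac{d}{dt}\mathbb EL(\sqrt t\,g)=\frac12\mathbb E\operatorname{tr}\nabla^2L(\sqrt t\,g)$. Step $(ii)$ uses $\kappa_j\le(1+\kappa_1)\log(1+\kappa_j)$. Summing over the $2d$ points, convexity and Markov's inequality show that, with probability at least $0.9$,

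$$
\tilde L-L^*\le\Omega:=10d^2(1+\kappa_1)\epsilon\quad\text{on }\mathcal B.
$$

Both events hold with probability above $2/3$. Assume that they do.

The function $\tilde L$ is $\lambda_1\|A\|^2$-smooth. So $d+1$ values give, by finite differences, its value at a point and its gradient within error $\epsilon/(16\sigma)$. Put $\delta=\epsilon/(8\Omega)$. Run the ordinary center-of-gravity method on $\mathcal B$ with these approximate gradients for $\lceil3d\log(1/\delta)\rceil$ steps.

If a cut at $z_t$ removes $z\in\mathcal B$, convexity gives $\tilde L(z_t)\le\tilde L(z)+\epsilon/8$. If an approximate gradient is zero, this inequality holds with $z=z^*$ and we stop. Otherwise, by Lemma 1, the final volume fraction is below $\delta^d$. Some point of $(1-\delta)z^*+\delta\mathcal B$ has then been removed, and $\tilde L\le L^*+7\epsilon/8$ on that set.

In either case, the best center $z_t$ satisfies $L(Az_t)\le L^*+\epsilon$. The number of values used is $O(d^2\log(d\kappa_1))$, as claimed.

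**Part (b).** Rescale so that $R=\epsilon=1$. Fix $p$, and let

$$
H=\operatorname{diag}\big(\min\{1,\kappa_{j+2}\}\big)_{j\le p},\qquad S=\operatorname{tr}H.
$$

We prove $Q+1\ge(S-4)/384$, for which we may assume $S>4$.

Put $v=H^{1/2}g/\sqrt S$. Then $\|v\|^2$ has mean $1$ and variance at most $2/S$. By Chebyshev's inequality, $1/2\le\|v\|\le2$ with probability at least $1-4/S$.

Let $\chi$ vanish on $(-\infty,1/2]$, with $\chi''$ the symmetric tent of height $2$ on $[1/2,3/2]$. Then $\chi$ is convex and $C^2$, with $0\le\chi'\le1$, and $\chi(s)=s-1$ for $s\ge3/2$. Define

$$
q(\theta)=(4\langle v,\theta\rangle-2)^2+\tfrac12\theta^\top H\theta,\qquad L=\chi\circ q .
$$

We check that $L\in\mathcal F(\lambda,1)$ when $1/2\le\|v\|\le2$. It is convex and nonnegative. It vanishes at $v/(2\|v\|^2)$, which has norm at most $1$. Its Hessian is

$$
\chi'(q)\,(32vv^\top+H)+\chi''(q)\,\nabla q\nabla q^\top .
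$$

This is at most $H$ plus a positive semidefinite matrix of rank at most two, so its $(j+2)$-th eigenvalue is at most $\kappa_{j+2}$. Also $\|\nabla^2q\|\le129$, and wherever $\chi''(q)\ne0$ we have $\|\nabla q\|^2\le258\,q\le387$. The top two eigenvalues are therefore at most $129+774=903\le\kappa_2$.

A value query at $\theta$ is determined by the linear measurement $\langle g,H^{1/2}\theta\rangle$. Reveal this measurement for every query and for the output. Let $\Pi$ project onto the span of the corresponding vectors $H^{1/2}\theta$. Each new Gram–Schmidt direction is determined by the past, so its coefficient in $g$ is conditionally standard normal. Hence $\mathbb E\|\Pi g\|^2\le Q+1$.

A successful output has $q(\theta)\le2$. This forces $\langle v,\theta\rangle\ge1/8$ and $\theta^\top H\theta\le4$, so

$$
\frac1{64}\le\langle v,\theta\rangle^2=\frac{\langle\Pi g,H^{1/2}\theta\rangle^2}S\le\frac{4\|\Pi g\|^2}S .
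$$

By Markov's inequality, the overall success probability is at most $256(Q+1)/S$. It is also at least $\frac23(1-4/S)$. Thus $Q+1\ge(S-4)/384$.

Finally, $\log(1+\kappa_j)\le\min\{1,\kappa_j\}\log(1+\kappa_1)$ for every $j$. Hence $\sup_pS\ge D/\log(1+\kappa_1)-2$, which completes the proof. ∎
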